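\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\title{Lookout can see curvature from dimension nine:\\ Optimal bandwidths via Rips death diameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{lookout} anomaly detector takes its kernel bandwidth from the Rips death diameters of the sample, ignoring a fixed fraction of the largest ones. We ask whether any function of the remaining diameters is an asymptotically optimal bandwidth. Such a function exists if and only if the dimension $m$ is at least nine. In lower dimensions, even the exact shapes of all Rips components at the same scale are not enough. More generally, the integrated squared $s$th derivatives of the density can be estimated from these diameters exactly when $m>4s$, and the best exponent of convergence is $1/2-2s/m$.
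\end{abstract}

\section{Introduction}\label{sec:intro}

An anomaly detector built on a kernel density estimate needs a bandwidth. The \textit{lookout} algorithm of \citet{KH22} obtains one from the zero-dimensional persistent homology of the data, by locating the largest gap between the Rips death diameters. To limit the influence of outliers and heavy tails, \citet{HKT26} replaced this choice by a fixed quantile of the death diameters. For $n$ observations in $\R^m$, they showed that the quantile has order $n^{-1/m}$, and so satisfies the usual conditions for consistency.

The bandwidth that minimizes the asymptotic mean integrated squared error has order $n^{-2/(m+4)}$. The two orders agree only when $m=4$, but this is easily repaired by raising the quantile to a power. The constant is more difficult. It involves the curvature of the density, whereas the death diameters are an unlabelled list of short distances, with no locations attached. In this paper we determine whether the constant can be recovered from that list by any rule at all. The answer changes between dimensions eight and nine.

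We set up the question and state the answer, and then review the earlier work and the two published theorems on which the proofs rely.

\subsection{Optimal bandwidths}

Let $S_n=\{y_1,\dots,y_n\}$ be the first $n$ terms of an iid sequence with density $f$ on $\R^m$. Let $K$ be a spherically symmetric probability density with covariance matrix $\mu_2(K)I_m$ and with $R(K)=\int K^2<\infty$. The kernel density estimate with bandwidth matrix $hI_m$ is
\[
 \hat f_n(x)=\frac{1}{nh^{m/2}}\sum_{i=1}^n K\big(h^{-1/2}(x-y_i)\big).
\]
We use the same regularity condition as \citet{HKT26}.
\begin{description}
\item[A1] We have $f\in C^2\cap L^2$, and every second-order partial derivative of $f$ lies in $L^2\cap L^\infty$.
\end{description}
The asymptotic mean integrated squared error \citep{CD18} is
\[
 \mathrm{AMISE}(h)=\frac{R(K)}{nh^{m/2}}+\frac14\mu_2(K)^2h^2\psi_2(f),
 \qquad \psi_2(f)=\int(\Delta f)^2,
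\]
and its minimizer is
\begin{equation}\label{eq:opt}
 h_n^\circ(f)=\left(\frac{mR(K)}{n\mu_2(K)^2\psi_2(f)}\right)^{2/(m+4)}.
\end{equation}

\begin{defn}[Asymptotic optimality]
A data-dependent bandwidth $h_n$ is \emph{asymptotically optimal} at $f$ if $h_n/h_n^\circ(f)\to1$ in probability.
\end{defn}
Since $\mathrm{AMISE}(th_n^\circ)/\mathrm{AMISE}(h_n^\circ)=(4t^{-m/2}+mt^2)/(m+4)$, this is equivalent to the ratio of $\mathrm{AMISE}(h_n)$ to the minimum tending to one in probability. It will cost nothing to treat derivatives of all orders together.

\begin{defn}[Roughness]
For an integer $s\ge1$, let $\cF_s$ be the class of densities whose weak derivatives of orders $0,\dots,s$ lie in $L^2\cap L^\infty$. The \emph{roughness of order $s$} of $f\in\cF_s$ is
\[
 \psi_s(f)=\sum_{i_1,\dots,i_s=1}^m\int(\partial_{i_1}\cdots\partial_{i_s}f)^2
 =(2\pi)^{-m}\int\|\omega\|^{2s}|\tilde f(\omega)|^2\,d\omega,
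\]
where $\tilde f$ is the Fourier transform of $f$.
\end{defn}
Condition A1 implies $f\in\cF_2$. Indeed, an integrable function with bounded Hessian is bounded and has bounded gradient, and $\nabla f\in L^2$ by Plancherel's theorem. We call a density \emph{smooth} if it is infinitely differentiable and compactly supported. A \emph{smooth family} $(f_\tau)_{0\le\tau\le1}$ is a family of densities that is infinitely differentiable in $(\tau,x)$ and supported in one compact set.

\subsection{Death diameters and clusters}

Join two points of a finite set $A\subset\R^m$ when their distance is at most $r$. We call the connected components the \emph{clusters of $A$ at scale $r$}, and write $N(A,r)$ for $|A|$ minus the number of clusters. The Rips death diameters $d_1\le\dots\le d_{n-1}$ of $S_n$ are the edge lengths of its minimum spanning tree, and $N(S_n,r)=\#\{i:d_i\le r\}$.

\begin{defn}[Trimmed barcode and cluster data]
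Fix $\gamma\in(0,1)$. The \emph{trimmed barcode} is
\[
 D_{n,\gamma}=(d_1,\dots,d_{\lceil\gamma(n-1)\rceil}).
\]
Let $\cC_n(r)$ be the multiset of congruence classes of the clusters of $S_n$ at scale $r$. The \emph{cluster data} are $\cC_{n,\gamma}=\cC_n(d_{\lceil\gamma(n-1)\rceil})$.
\end{defn}
The updated lookout algorithm uses the last entry of $D_{n,\gamma}$, with $\gamma=0.98$ by default. The cluster data contain much more information. They determine $D_{n,\gamma}$, and also the single-linkage dendrogram and the Rips persistent homology in every degree up to scale $d_{\lceil\gamma(n-1)\rceil}$. A \emph{rule based on} one of these statistics is a sequence of positive measurable functions of it. The functions may depend on $n$, $m$, $\gamma$ and $K$, but not on $f$. We work with the data as given, without lookout's optional standardization.

\subsection{The main result}

\begin{theorem}\label{thm:main}
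Fix $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] If $m\ge9$, there is a rule $h_n$ based on $D_{n,\gamma}$ such that $h_n/h_n^\circ(f)\to1$ almost surely for every $f$ satisfying A1.
\item[(b)] If $m\le8$, no rule based on $\cC_{n,\gamma}$, and hence none based on $D_{n,\gamma}$, is asymptotically optimal at every smooth density.
\item[(c)] Let $m\le7$, $\Lambda>1$ and $\varepsilon>0$. There are two smooth densities such that, for all large $n$, every rule based on $\cC_{n,\gamma}$ has
\[
 \P\big(h_n/h_n^\circ(f)\notin[\Lambda^{-1},\Lambda]\big)\ge\tfrac12-\varepsilon
\]
for at least one of them.
\item[(d)] Let $m\ge9$ and $\varepsilon>0$. The rule in (a) can be chosen so that, at every smooth density,
\[
 h_n/h_n^\circ(f)=1+O\big(n^{-(m-8)/(2m)+\varepsilon}\big)\quad\text{almost surely}.
\]
Conversely, there are a smooth family $(f_\tau)$ and $c>0$ such that, for all large $n$, every rule based on $\cC_{n,\gamma}$ has
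\[
 \sup_\tau\P_{f_\tau}\Big(\big|\log\{h_n/h_n^\circ(f_\tau)\}\big|\ge cn^{-(m-8)/(2m)}\Big)\ge\tfrac14 .
\]
\end{enumerate}
\end{theorem}

The threshold has a simple informal explanation. At scale $r\approx n^{-1/m}$, curvature changes the expected number of deaths by about $nr^4=n^{1-4/m}$, while the count fluctuates by about $n^{1/2}$. These are equal when $m=8$. To prove (a), we must separate the curvature term from much larger unknown terms. To prove (b), we must show that the exact real values of all the retained distances reveal nothing that the counts miss.

\subsection{Earlier work}

The laws of large numbers for minimum spanning trees \citep{Ste88,PY03} depend on $f$ only through the distribution of the surprisal $-\log f(y_1)$. This is what makes the edge lengths useful for estimating entropy \citep{HM99}. The closest work to our negative results is that of \citet{VFKS20}, who show that densities with the same surprisal distribution have the same limiting Betti numbers in the thermodynamic regime. Their conclusion concerns first-order limits, whereas we bound the total variation distance between the laws of the statistics themselves. The distinction matters: we will see that such densities can sometimes be told apart by their barcodes as soon as $m\ge5$.

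Our estimator uses Richardson extrapolation, an idea borrowed from entropy estimation \citep{SWH13,DF17,BSY19}. In nearest-neighbour entropy estimation, terms of order $n^{-2/m},n^{-4/m},\dots$ are biases to be cancelled. Here we keep one such term and cancel the others, including the leading one. If the observations themselves are available, the roughness of a sufficiently regular density can be estimated at rate $n^{-1/2}$ \citep{HM87,BR88}, and plug-in bandwidths exist in every dimension \citep{CD18}. Other topological bandwidth selectors \citep{Hun17,TK25} examine the topology of the kernel estimate, so they too use the locations of the observations.

The negative results rest on a Poisson approximation for the shapes of the clusters of a dilute point process (Theorem~\ref{thm:poisson}), with an error that does not grow with the number of clusters. Its proof expands a distribution around a Poisson law, following the method of \citet{Ker64}; see also \citet{Roo99}. Those papers treat sums of independent terms. We handle the dependence between clusters by a cluster expansion. A related dimension-free approximation for shuffled independent observations is due to \citet{HN24}.

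\subsection{Cluster expansions and Poisson functionals}

The first published result that we need is a continuous version of the criterion of \citet{KP86}. The following is the hard-core case of \citet[Theorem~1]{Uel04}, with his inequality (4) integrated over the remaining variable.

\begin{theorem}[Koteck\'y--Preiss, Ueltschi]\label{thm:KP}
Let $\sim$ be a measurable symmetric relation on a measurable space $\mathbb X$. For a finite complex measure $\mu$ on $\mathbb X$, put
\[
 Z(\mu)=1+\sum_{j\ge1}\frac1{j!}\int\prod_{1\le i<i'\le j}\mathbf 1\{X_i\not\sim X_{i'}\}\,d\mu^{\otimes j}.
\]
There are bounded functions $\mathcal U_j$ on $\mathbb X^j$, depending only on $\sim$, with the following property. Suppose that a measurable function $a\ge0$ satisfies $\int e^a\,d|\mu|<\infty$ and
\[
 \int\mathbf 1\{X'\sim X\}\,e^{a(X')}\,d|\mu|(X')\le a(X)\qquad\text{for all }X\in\mathbb X .
\]
Then $Z(\mu)=\exp\big(\sum_{j\ge1}\int\mathcal U_j\,d\mu^{\otimes j}\big)$ and $\sum_{j\ge1}\int|\mathcal U_j|\,d|\mu|^{\otimes j}\le\int e^a\,d|\mu|$.
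\end{theorem}

The second is the Fock space identity of \citet[Theorem~1.1]{LP11}.

\begin{theorem}[Last--Penrose]\label{thm:Fock}
Let $\Pi$ be a Poisson process with finite intensity measure $\alpha$, and let $F$ be a bounded measurable function of point configurations. Put $T_0F=\E F(\Pi)$ and
\[
 T_jF(v^1,\dots,v^j)=\sum_{I\subseteq\{1,\dots,j\}}(-1)^{j-|I|}\,\E F\Big(\Pi+\sum_{i\in I}\delta_{v^i}\Big).
\]
Then $\E[F(\Pi)^2]=\sum_{j\ge0}\frac1{j!}\int(T_jF)^2\,d\alpha^{\otimes j}$.
\end{theorem}

\subsection{Outline of the paper}

Section~\ref{sec:upper} estimates $\psi_s(f)$ from the trimmed barcode when $m>4s$. Section~\ref{sec:lower} shows that this is impossible when $m\le4s$, and that the exponent obtained in Section~\ref{sec:upper} cannot be improved. Section~\ref{sec:rule} gives the resulting bandwidth rule and proves Theorem~\ref{thm:main}. Section~\ref{sec:discussion} discusses the scope of the results.

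\section{Estimating roughness from death diameters}\label{sec:upper}

We write $b_m$ for the volume of the unit ball in $\R^m$. Let $E_k$ be the set of tuples $v=(v_1,\dots,v_k)$ in $\R^m$ that have $v_1=0$ and form a single cluster at scale $1$. Give it Lebesgue measure $dv=dv_2\cdots dv_k$, with $E_1$ a single point of mass one. Every such tuple has a spanning tree with edges of length at most one, so Cayley's formula gives
\begin{equation}\label{eq:cayley}
 |E_k|\le k^{k-2}b_m^{k-1}\le k!\,\bar b^{\,k},\qquad \bar b=e\max(1,b_m).
\end{equation}
The letter $C$ denotes a constant that may change from line to line.

\subsection{The expected number of deaths}

For $k\ge2$, define $\Phi_k(v_1,\dots,v_k)=\int\prod_{i=1}^kf(x+v_i)\,dx$. This function has twice as many derivatives as $f$, which is why A1 will be sufficient.

\begin{lemma}\label{lem:smooth}
If $f\in\cF_q$ and $k\ge2$, then $\Phi_k\in C^{2q}$. Its derivatives of order at most $2q$ are bounded in terms of $m$, $k$, $q$ and the norms defining $\cF_q$.
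\end{lemma}
\begin{proof}
First take $f_1,\dots,f_k\in C_c^\infty$. A derivative of order at most $2q$ of $\int\prod_if_i(x+v_i)\,dx$ is the integral of a product in which at most one factor carries more than $q$ derivatives. If one factor carries $p>q$ derivatives, integrate by parts $p-q$ times. The other factors then carry at most $(2q-p)+(p-q)=q$ derivatives in total. By H\"older's inequality, the result is at most $C\prod_i\|f_i\|_{W^{q,k}}$ in absolute value, uniformly in $v$. Since $L^2\cap L^\infty\subset L^k$, our density lies in $W^{q,k}$. The claim follows by approximating it in that space by functions in $C_c^\infty$.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $f\in\cF_q$. There are functions $A_k\in C^{2q}(\R)$, not depending on $n$, such that $|A_k|\le C^kk!$ and
\begin{equation}\label{eq:mean}
 \E N(S_n,r)=\sum_{k=2}^n\binom nk r^{m(k-1)}A_k(r),\qquad r\ge0 .
\end{equation}
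For $1\le s\le q$, the Taylor coefficient of $r^{2s}$ in $A_2$ at zero is $\kappa_s\psi_s(f)$, where
\[
 \kappa_s=\frac{(-1)^s}{(2s)!}\int_{\|w\|\le1}w_1^{2s}\,dw\ne0 .
\]
\end{lemma}
\begin{proof}
Put $I(A,r)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}N(B,r)$. M\"obius inversion gives $N(S_n,r)=\sum_{A\subseteq S_n}I(A,r)$. Clearly $I(A,r)=0$ if $|A|\le1$, and $|I(A,r)|\le k2^k$ if $|A|=k$.

Suppose that $A$ splits into non-empty sets $A'$ and $A''$ with no edge between them. Then $N(B,r)=N(B\cap A',r)+N(B\cap A'',r)$, and each of these two terms has alternating sum zero. Hence $I(A,r)=0$ unless $A$ is connected at scale $r$. Substituting $y_i=x+rv_i$ now gives \eqref{eq:mean} with
\[
 A_k(r)=\int_{E_k}I(v,1)\,\Phi_k(rv)\,dv .
\]
The bound on $A_k$ follows from \eqref{eq:cayley} and $\Phi_k\le\|f\|_\infty^{k-1}$, and its differentiability follows from Lemma~\ref{lem:smooth}. Finally, $I=1$ on a connected pair, so Plancherel's theorem gives
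\[
 A_2(r)=(2\pi)^{-m}\int|\tilde f(\omega)|^2\int_{\|w\|\le1}\cos(r\,\omega\cdot w)\,dw\,d\omega .
\]
Differentiating $2s$ times under the integral identifies the coefficient.
\end{proof}

\subsection{An estimator for $m>4s$}

We interpolate the death counts by a polynomial in $r$, and read off the coefficient of $r^{m+2s}$. For the rest of the paper, write
\[
 \beta=\frac12-\frac{2s}{m}.
\]
Suppose that $\beta>0$, fix $0<\eta<\beta/2$, and set
\begin{equation}\label{eq:tuning}
 r_n=n^{-(1+\eta)/m},\qquad k_0=\lceil1/\eta\rceil,\qquad P=mk_0 .
\end{equation}
Let $c_0,\dots,c_P$ solve the Vandermonde system
\begin{equation}\label{eq:weights}
 \sum_{j=0}^Pc_jj^p=\mathbf 1\{p=m+2s\},\qquad p=0,\dots,P,
\end{equation}
where $0^0=1$. Our estimator is the following function of $D_{n,\gamma}$:
\begin{equation}\label{eq:estimator}
 \hat\psi_s=\frac{1}{\kappa_s\binom n2r_n^{m+2s}}\sum_{j=0}^Pc_j\,\#\big\{i\le\lceil\gamma(n-1)\rceil:d_i\le jr_n\big\}.
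\end{equation}

\begin{theorem}\label{thm:upper}
Let $m>4s$. If $f\in\cF_s$, then $\hat\psi_s\to\psi_s(f)$ almost surely. If $f\in\cF_{\lceil m/4\rceil}$, then
\[
 \P\big(|\hat\psi_s-\psi_s(f)|>Cn^{-\beta+2\eta}\big)\le Cn^{-2},
\]
where $C$ depends on $f$ only through an upper bound on the norms defining $\cF_{\lceil m/4\rceil}$.
\end{theorem}
\begin{proof}
Take $q=s$ for the first claim and $q=\lceil m/4\rceil$ for the second. In both cases $s\le q\le m/2$. Let $\check\psi_s$ be given by \eqref{eq:estimator} with the untrimmed counts $N(S_n,jr_n)$.

We begin with the bias. For $r\le Pr_n$ we have $nr^m\le Cn^{-\eta}$. For large $n$, the terms of \eqref{eq:mean} with $k>k_0$ therefore contribute at most
\[
 \sum_{k>k_0}C^kn(nr^m)^{k-1}\le Cn^{1-\eta k_0}\le C .
\]
In each term with $k\le k_0$, replace $A_k$ by its Taylor polynomial of degree $2q$. The total error is $o(n^2r_n^{m+2q})$. By Lemma~\ref{lem:smooth} it is also at most $Cn^2r_n^{m+2q}$, with $C$ depending on $f$ only through its norms.

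What remains is a polynomial in $r$ of degree at most $m(k_0-1)+2q\le P$. The terms with $k\ge3$ contain only powers of at least $2m>m+2s$. Hence the coefficient of $r^{m+2s}$ is $\binom n2\kappa_s\psi_s(f)$, and \eqref{eq:weights} removes all the other powers. It follows that
\begin{equation}\label{eq:bias}
 |\E\check\psi_s-\psi_s(f)|\le o(r_n^{2q-2s})+\frac{C}{n^2r_n^{m+2s}} .
\end{equation}

Next we bound the fluctuations. Adding a point $x$ to a set $A$ increases $N(A,r)$ by the number of clusters of $A$ within distance $r$ of $x$. This number is at most $3^m$, because representatives of those clusters are the centres of disjoint balls of radius $r/2$ inside a ball of radius $3r/2$. Moving one observation therefore changes $N(S_n,r)$ by at most $3^m$. By the bounded differences inequality \citep{McD89}, with probability at least $1-2(P+1)n^{-2}$,
\[
 |N(S_n,jr_n)-\E N(S_n,jr_n)|\le3^m\sqrt{n\log n},\qquad j=0,\dots,P .
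\]
On this event $N(S_n,Pr_n)\le Cn^{1-\eta}$, by \eqref{eq:mean} and $\eta<1/4$. Thus $\hat\psi_s=\check\psi_s$ on this event when $n$ is large. Also,
\[
 n^2r_n^{m+2s}=n^{1/2+\beta-\eta(1+2s/m)}\ge n^{1/2+\beta-3\eta/2}.
\]
Combining these bounds with \eqref{eq:bias} gives, on the same event,
\[
 |\hat\psi_s-\psi_s(f)|\le o(r_n^{2q-2s})+Cn^{-\beta+2\eta}.
\]
For $q=s$ the right side tends to zero, and the Borel--Cantelli lemma gives the first claim. For $q=\lceil m/4\rceil$, the first term is at most $Cr_n^{2q-2s}\le Cn^{-\beta}$, which gives the second.
\end{proof}

\section{Densities that the clusters cannot distinguish}\label{sec:lower}

We now construct densities that have very different roughness but nearly the same distribution of cluster data. We write $\TV$ for total variation distance, that is, the largest difference between the probabilities of an event.

\subsection{A Poisson approximation for cluster shapes}

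Given a set of $k$ points that is connected at scale $1$, list them in a uniformly random order $x_1,\dots,x_k$, and choose a matrix $O$ from the Haar probability measure on the full orthogonal group. We call
\[
 \big(O^{-1}(x_j-x_1)\big)_{j=1}^k\in E_k
\]
the \emph{shape} of the set. It determines the congruence class.

Let $\cP$ be a Poisson process on $\R^m$ with integrable intensity function $\lambda$, and fix an integer $k_*\ge1$. Take the shapes, with independent randomizations, of all clusters of $\cP$ at scale $1$ that have at most $k_*$ points. They form a point process $\xi$ on the disjoint union $E=\bigsqcup_{k\le k_*}E_k$. By the multivariate Mecke formula \citep[equation~(2.10)]{LP11}, its intensity has density
\begin{equation}\label{eq:mecke}
 \alpha(v)=\frac1{k!}\iint\prod_{j=1}^k\lambda(x+Ov_j)\,\exp\Big\{-\int_{W(v)}\lambda(x+Ow)\,dw\Big\}\,dx\,dO,
 \qquad v\in E_k,
\end{equation}
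where $W(v)$ is the union of the closed unit balls centred at $v_1,\dots,v_k$. We use the same letter for a density and its measure, and write $\Pi_\alpha$ for a Poisson process on $E$ with intensity $\alpha$.

\begin{theorem}\label{thm:poisson}
For each $m$ and $U>0$ there are constants $\rho_0>0$ and $C_*$ with the following property. Suppose that $0<\rho\le\rho_0$, $V>0$, and
\begin{equation}\label{eq:dilute}
 \lambda\le\rho,\qquad \int\lambda\le U\rho V,\qquad
 \alpha(v)\ge\frac{V(\rho/e)^k}{k!}\quad(v\in E_k,\ k\le k_*).
\end{equation}
Then $\TV(\xi,\Pi_\alpha)\le C_*\rho$. The constants do not depend on $V$ or $k_*$.
\end{theorem}
\begin{proof}
In this proof, constants depend only on $m$ and $U$. Define a reference density $\nu(v)=b_m(e\rho)^k/(k-1)!$ on $E_k$, for every $k\ge1$. By \eqref{eq:cayley} and \eqref{eq:dilute}, if $\rho_0$ is small enough then
\begin{equation}\label{eq:nu}
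 \sum_{k\ge1}\nu(E_k)\le C\rho\le\frac12,\qquad
 J:=\int_E\frac{\nu^2}{\alpha}\,dv\le\frac{b_m^2}{V}\sum_{k\ge1}k^2(e^3\bar b\rho)^k\le\frac{C\rho}{V}.
\end{equation}
For a bounded real measurable function $\chi$ on $E$, put $\alpha(\chi)=\int\chi\,d\alpha$ and
\[
 G_\chi(z)=\E\prod_{v\in\xi}\big(1+z\chi(v)\big).
\]
This is an entire function of $z$, because $|\xi|$ is at most the Poisson variable $|\cP|$.

\medskip
\noindent\emph{Step 1: bounding the generating function.} We claim that
\begin{equation}\label{eq:gen}
 \big|G_\chi(z)e^{-z\alpha(\chi)}\big|\le e^{CV|z|^2}
 \qquad\text{when }\int|\chi|\,d\nu\le1\text{ and }|z|\le\tfrac14 .
\end{equation}
Let $\mathbb X$ be the space of tuples $X=(x_1,\dots,x_k)$, of any length $|X|=k\ge1$, that are connected at scale $1$. Write $X\sim X'$ if a point of $X$ is within distance one of a point of $X'$. Extend $\chi$ by zero to $E_k$ for $k>k_*$, and let $\overline\chi(X)$ be the mean of $\chi$ at the random shape of $X$. On tuples of length $k$, define
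\[
 d\mu_z=\frac{1+z\overline\chi(X)}{k!}\prod_{j=1}^k\lambda(x_j)\,dx_j,\qquad
 d\mu^*=\frac{1+\frac12\overline{|\chi|}(X)}{k!}\prod_{j=1}^k\lambda(x_j)\,dx_j .
\]
Then $|\mu_z|\le\mu^*$ for $|z|\le1/2$. Every finite set has exactly one partition into connected sets of which no two are related by $\sim$. Grouping the points of $\cP$ in this way gives
\[
 G_\chi(z)=e^{-\int\lambda}\,Z(\mu_z).
\]

Reordering and recentring a tuple preserves Lebesgue measure on $E_k$, as does an orthogonal map. Hence $\int_{E_k}\overline{|\chi|}\,dv=\int_{E_k}|\chi|\,dv$. For any Borel set $B\subseteq\R^m$, choosing one of the $k$ points to lie in $B$ gives
\begin{align*}
 \int\mathbf 1\{X'\text{ meets }B\}\,e^{|X'|}\,d\mu^*(X')
 &\le\lambda(B)\sum_{k\ge1}\frac{ke^k\rho^{k-1}}{k!}\int_{E_k}\big(1+\tfrac12|\chi|\big)\,dv\\
 &=\frac{\lambda(B)}{b_m\rho}\sum_{k\ge1}\int_{E_k}\big(1+\tfrac12|\chi|\big)\,d\nu
 \le\frac{\lambda(B)}{b_m\rho}.
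\end{align*}
If $B$ is the union of the unit balls around the points of $X$, the right side is at most $|X|$. If $B=\R^m$, it is at most $UV/b_m$. So Theorem~\ref{thm:KP} applies with $a(X)=|X|$, both to $\mu^*$ and to each $\mu_z$ with $|z|\le1/2$.

It follows that $Z(\mu_z)=e^{L(z)}$, where $L(z)=\sum_j\int\mathcal U_j\,d\mu_z^{\otimes j}$. On $|z|\le1/2$ this is a uniformly convergent series of polynomials, and $|L|\le UV/b_m$. Since $G_\chi(0)=1$, we have $G_\chi=e^{L-L(0)}$ and $L'(0)=G_\chi'(0)=\alpha(\chi)$. Cauchy's estimates give $|L(z)-L(0)-z\alpha(\chi)|\le CV|z|^2$ for $|z|\le1/4$, which proves \eqref{eq:gen}.

\medskip
\noindent\emph{Step 2: bounding its coefficients.} Let $\alpha_i$ be the $i$th factorial moment measure of $\xi$. Let $q_j$ be the symmetrization of the finite signed measure $\sum_{i=0}^j\binom ji(-1)^{j-i}\alpha_i\otimes\alpha^{\otimes(j-i)}$ on $E^j$. Then $q_0=1$, $q_1=0$ and
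\begin{equation}\label{eq:series}
 G_\chi(z)e^{-z\alpha(\chi)}=\sum_{j\ge0}\frac{z^j}{j!}\int\chi^{\otimes j}\,dq_j .
\end{equation}
By \eqref{eq:gen} and Cauchy's estimates, $|\int\chi^{\otimes j}\,dq_j|\le j!\,t^{-j}e^{CVt^2}$ whenever $\int|\chi|\,d\nu\le1$ and $0<t\le1/4$. By the polarization identity, the norm of a symmetric $j$-linear form is at most $j^j/j!$ times its norm on the diagonal. Applying this to indicator functions gives
\begin{equation}\label{eq:q}
 -M_j\nu^{\otimes j}\le q_j\le M_j\nu^{\otimes j},\qquad M_j=\inf_{0<t\le1/4}j^jt^{-j}e^{CVt^2},
\end{equation}
first on measurable rectangles, and then on all measurable sets by the monotone class theorem. Taking $t=\frac14\sqrt{j/V}$ and $t=\frac14$ respectively, we obtain
\begin{equation}\label{eq:M}
 M_j\le C^j(jV)^{j/2}\quad(1\le j\le V),\qquad M_j\le C^jj^j\quad(j>V).
\end{equation}

\medskip
\noindent\emph{Step 3: expanding the law of $\xi$.} Using the operators of Theorem~\ref{thm:Fock} for $\Pi_\alpha$, define finite signed measures on the space of finite configurations by
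\[
 Q_j(F)=\frac1{j!}\int T_jF\,dq_j .
\]
Thus $Q_0$ is the law of $\Pi_\alpha$, and $Q_1=0$. Let $|F|\le1$. Theorem~\ref{thm:Fock} gives $\int(T_jF)^2\,d\alpha^{\otimes j}\le j!$. For $2\le j\le V$, the Cauchy--Schwarz inequality, together with \eqref{eq:nu}, \eqref{eq:q} and \eqref{eq:M}, yields
\[
 |Q_j(F)|\le\frac{M_jJ^{j/2}}{\sqrt{j!}}\le(C\rho)^{j/2}.
\]
For $j>V$ we use $|T_jF|\le2^j$ instead, and obtain
\[
 |Q_j(F)|\le\frac{2^jM_j\nu(E)^j}{j!}\le(C\rho)^j .
\]
After decreasing $\rho_0$, the series $Q=\sum_jQ_j$ converges in total variation, and $|Q(F)-Q_0(F)|\le C\rho$ whenever $|F|\le1$.

It remains to identify $Q$. For $-1\le\chi\le0$, let $F_\chi(\Xi)=\prod_{v\in\Xi}(1+\chi(v))$. Then $T_jF_\chi=e^{\alpha(\chi)}\chi^{\otimes j}$, so \eqref{eq:series} gives $Q(F_\chi)=G_\chi(1)=\E F_\chi(\xi)$. These bounded functions include the constant one, are closed under multiplication, and generate the $\sigma$-field on configurations. They therefore determine a finite signed measure, and $Q$ is the law of $\xi$.
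\end{proof}

\subsection{Widths with matching power sums}

Our densities will contain copies of one bump, stretched in a single direction to different widths $\ell_i$. Both their roughness and their cluster intensities are governed by the power sums
\[
 \sigma_p=\sum_i\ell_i^{\,1-2p},\qquad p=0,\dots,s .
\]
The last of these can be changed by any factor while the others are held fixed.

\begin{lemma}\label{lem:widths}
For every $s\ge1$ and $\Lambda'>1$, there are finitely many $C^\infty$ functions $\ell_i:[0,1]\to(0,1]$ such that $\sigma_0(\tau)\equiv1$, the sums $\sigma_p(\tau)$ are constant for all $p<s$, and $\sigma_s(1)\ge\Lambda'\sigma_s(0)$.
\end{lemma}
\begin{proof}
Put $\theta(w)=(w^{1-2p})_{p=0}^{s-1}$ and $\Theta(x)=\sum_{i=1}^s\theta(x_i)$ for $x\in(0,\infty)^s$. At $x^0=(1,\dots,s)$, the Jacobian matrix $\big((1-2p)x_i^{-2p}\big)$ is a Vandermonde matrix with its rows multiplied by non-zero numbers. So $\Theta$ has a $C^\infty$ local inverse, defined near $\Theta(x^0)$, with values in $[1/2,\infty)^s$.

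Let $L$ be a large integer, $B=L^{4s-3}$ and $w(\tau)=L^{-2\tau}$. Every coordinate of $\theta(w(\tau))/B$ lies in $(0,1/L]$, so we can define
\[
 x(\tau)=\Theta^{-1}\big(\Theta(x^0)-\theta(w(\tau))/B\big).
\]
Take as widths $B$ copies of each $x_i(\tau)$ and one copy of $w(\tau)$. Then $(\sigma_0,\dots,\sigma_{s-1})=B\Theta(x^0)$ for all $\tau$. Moreover, $\sigma_s(0)\le s4^sB$ and $\sigma_s(1)\ge L^{4s-2}=LB$. Choose $L\ge s4^s\Lambda'$, and divide all the widths by the constant $\sigma_0$.
\end{proof}

\subsection{The indistinguishable family}

Write $\cC_{n,\gamma}[f]$ for the cluster data of a sample of size $n$ from $f$. Recall that $\beta=1/2-2s/m$, which may now have either sign.

\begin{theorem}\label{thm:lower}
Let $m,s\ge1$, let $\gamma,\varepsilon\in(0,1)$, and let $\Lambda>1$. There are a smooth family $(f_\tau)$ with $\psi_s(f_1)\ge\Lambda\psi_s(f_0)$ and a constant $C'$ such that, for all large $n$ and all $\tau,\tau'\in[0,1]$,
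\[
 \TV\big(\cC_{n,\gamma}[f_\tau],\cC_{n,\gamma}[f_{\tau'}]\big)\le\varepsilon+C'|\tau-\tau'|\,n^{\beta}.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the construction.} Fix a $C^\infty$ function $\phi:\R^m\to[0,1]$ that equals one on $[-1,1]^m$ and has compact support in $(-2,2)^m$. Let $U=\int\phi$, and let $\rho_0$ and $C_*$ be the constants of Theorem~\ref{thm:poisson}. Let $g$ be the density $\phi/U$, translated by $6$ along the first axis.

All our densities will be supported in $[-2,8]\times[-2,2]^{m-1}$. By volume packing, a finite subset of this box has at most $C_0r^{-m}$ clusters at any scale $r\le1$, where $C_0$ depends only on $m$. Put $t_0=C_0/(1-\gamma)$. Choose $\delta>0$ so small that $\rho=\delta t_0$ satisfies
\begin{equation}\label{eq:delta}
 \rho\le\rho_0,\qquad e\bar b\rho\le\tfrac12,\qquad 2\delta U+2C_*\rho\le\tfrac12\varepsilon .
\end{equation}

Only now do we choose the widths $\ell_i(\tau)$ from Lemma~\ref{lem:widths}. Cut $\Omega=[-2,2]^m$ into consecutive slabs of widths $4\ell_i(\tau)$ along the first axis. At the centre of the $i$th slab, place a translate of $\phi(x_1/\ell_i(\tau),x_2,\dots,x_m)$. Let $u_\tau$ be the sum of these bumps. Their supports are disjoint, $0\le u_\tau\le1$, and $\int u_\tau=U$. Define the smooth family
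\[
 f_\tau=(1-\delta U)g+\delta u_\tau .
\]
Grouping derivatives by the number $p$ taken along the first axis gives
\[
 \psi_s(f_\tau)=(1-\delta U)^2\psi_s(g)+\delta^2\sum_{p=0}^se_p\sigma_p(\tau),
\]
where the numbers $e_p\ge0$ depend only on $\phi$ and $s$, and $e_s=\int(\partial_1^s\phi)^2>0$. Since $1=\sigma_0\le\dots\le\sigma_s$, we have $\delta^2e_s\sigma_s(\tau)\le\psi_s(f_\tau)\le C\sigma_s(\tau)$, with $C$ independent of the widths. Taking $\Lambda'$ large enough gives $\psi_s(f_1)\ge\Lambda\psi_s(f_0)$.

The family is now fixed. Below, constants may depend on it, but not on $n$, $\tau$, $\tau'$ or the cluster under consideration.

\medskip
\noindent\emph{Step 2: reduction to Poisson cluster shapes.} Put
\[
 r=(t_0/n)^{1/m},\qquad V=r^{-m},\qquad k_*=\lfloor r^{-1/2}\rfloor .
\]
Take $n$ so large that, for every $\tau$, the supports of distinct bumps are more than $r$ apart, $r\le1$, and $k_*r/\ell_i(\tau)\le1/2$ for all $i$. The packing bound gives $N(S_n,r)\ge n-C_0n/t_0=\gamma n$. Thus $d_{\lceil\gamma(n-1)\rceil}\le r$, and $\cC_{n,\gamma}$ is a function of $\cC_n(r)$.

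We can generate $\cC_n(r)$ from the shapes of the clusters of $r^{-1}(S_n\cap\Omega)$ by a random procedure that does not depend on $\tau$. Count the points in those shapes, say $n'$, draw $\max(n-n',0)$ new points from $g$, and add their clusters at scale $r$ to the given shapes multiplied by $r$. This works because singleton clusters are recorded, and because no cluster meets both $\Omega$ and the support of $g$.

The count $|S_n\cap\Omega|$ is binomial with parameters $n$ and $\delta U$. It is within total variation distance $\delta U$ of a Poisson variable with the same mean \citep{BH84}. Hence $r^{-1}(S_n\cap\Omega)$ is within distance $\delta U$ of a Poisson process with intensity $\lambda(x)=\rho u_\tau(rx)$. This intensity has $\lambda\le\rho$ and $\int\lambda=U\rho V$.

By \eqref{eq:cayley} and \eqref{eq:mecke}, the expected number of clusters of that process with more than $k_*$ points is at most $UV\sum_{k>k_*}(\bar b\rho)^k\le UV2^{-k_*}$. Let $\xi_\tau$ be the process of shapes of its other clusters, and let $\alpha_\tau$ be the intensity of $\xi_\tau$. We have shown that
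\begin{equation}\label{eq:reduce}
 \TV\big(\cC_{n,\gamma}[f_\tau],\cC_{n,\gamma}[f_{\tau'}]\big)
 \le2\delta U+2UV2^{-k_*}+\TV(\xi_\tau,\xi_{\tau'}).
\end{equation}

\medskip
\noindent\emph{Step 3: the intensities.} Fix $k\le k_*$ and $v\in E_k$. When the product in \eqref{eq:mecke} is non-zero, all $k$ points lie in one rescaled bump, and their unit balls meet no other bump. Changing variables in each bump gives
\begin{equation}\label{eq:alpha}
 \alpha_\tau(v)=\frac{V\rho^k}{k!}\sum_i\ell_i(\tau)\,H\big(r/\ell_i(\tau)\big),
\end{equation}
where, with $\Gamma_z=\operatorname{diag}(z,r,\dots,r)$,
\[
 H(z)=\iint\prod_{j=1}^k\phi(x+\Gamma_zOv_j)\,\exp\Big\{-\rho\int_{W(v)}\phi(x+\Gamma_zOw)\,dw\Big\}\,dx\,dO .
\]
The function $H$ depends on $v$ and $r$, but not on $i$ or $\tau$. Every point of $W(v)$ has norm at most $k$, and $\rho|W(v)|\le\rho b_mk\le k$. We need three properties of $H$.

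First, $H(r/\ell_i(\tau))\ge e^{-k}$. Indeed, for $x\in[-1/2,1/2]^m$ all factors in the product equal one, and the exponential is at least $e^{-k}$. Since the widths sum to one, $\alpha_\tau$ satisfies the lower bound in \eqref{eq:dilute}. Theorem~\ref{thm:poisson} therefore gives
\begin{equation}\label{eq:approx}
 \TV(\xi_\tau,\Pi_{\alpha_\tau})\le C_*\rho\qquad\text{for every }\tau .
\end{equation}

Second, $H$ is even. Replacing $z$ by $-z$ multiplies $O$ on the left by a reflection, which preserves Haar measure.

Third, $|H^{(2s)}(z)|\le Ck^{4s}$ for all $z$. To see this, note that $x$ ranges only over $\Omega$, because $v_1=0$. The $k$ factors and the exponential all lie in $[0,1]$. For $1\le p\le2s$, the $p$th derivative in $z$ of each factor is $O(k^p)$, and that of the exponent is $O(k^{p+1})$. The product and chain rules give the bound.

By the last two properties and Taylor's theorem,
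\[
 H(z)=\sum_{p=0}^{s-1}H_pz^{2p}+\mathcal R(z),\qquad
 |\mathcal R(z)|+|z\mathcal R'(z)|\le Ck^{4s}z^{2s}.
\]
The polynomial part contributes $\sum_{p<s}H_pr^{2p}\sigma_p(\tau)$ to the sum in \eqref{eq:alpha}, and this does not depend on $\tau$. For the remainder,
\[
 \Big|\frac{d}{d\ell}\big\{\ell\,\mathcal R(r/\ell)\big\}\Big|
 =\big|\mathcal R(r/\ell)-(r/\ell)\mathcal R'(r/\ell)\big|\le Ck^{4s}(r/\ell)^{2s}.
\]
There are finitely many widths, and each is Lipschitz in $\tau$ and bounded away from zero. Consequently
\begin{equation}\label{eq:difference}
 |\alpha_\tau(v)-\alpha_{\tau'}(v)|\le C|\tau-\tau'|\,k^{4s}r^{2s}\,\frac{V\rho^k}{k!}.
\end{equation}

\medskip
\noindent\emph{Step 4: comparing the Poisson processes.} The Hellinger affinity of Poisson processes with intensities $\alpha$ and $\alpha'$ is $\exp\{-\frac12\int(\sqrt\alpha-\sqrt{\alpha'})^2\}$. Squared total variation distance is at most one minus the squared affinity. Using \eqref{eq:cayley}, \eqref{eq:difference} and the lower bound on $\alpha_\tau$, we obtain
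\[
 \TV(\Pi_{\alpha_\tau},\Pi_{\alpha_{\tau'}})^2
 \le\int_E\frac{(\alpha_\tau-\alpha_{\tau'})^2}{\alpha_\tau}\,dv
 \le C|\tau-\tau'|^2r^{4s}V\sum_{k\ge1}k^{8s}(e\bar b\rho)^k .
\]
The series converges by \eqref{eq:delta}, and $r^{4s}V=(n/t_0)^{2\beta}$. Combining this with \eqref{eq:reduce} and \eqref{eq:approx} bounds the distance in the theorem by
\[
 2\delta U+2C_*\rho+2UV2^{-k_*}+C'|\tau-\tau'|\,n^\beta .
\]
The first two terms sum to at most $\varepsilon/2$, and the third tends to zero.
\end{proof}

\subsection{The threshold and the rate of convergence}

We turn Theorem~\ref{thm:lower} into bounds on estimation error by Le Cam's two-point method.

\begin{corollary}\label{cor:lower}
Fix $\gamma\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $m<4s$, $\Lambda>1$ and $\varepsilon>0$. There are two smooth densities such that, for all large $n$, every rule $\hat\psi$ based on $\cC_{n,\gamma}$ has $\P(\hat\psi/\psi_s(f)\notin[\Lambda^{-1},\Lambda])\ge\frac12-\varepsilon$ for at least one of them.
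\item[(ii)] Let $m\ge4s$. There are a smooth family $(f_\tau)$, a constant $c>0$, and parameters $\tau_*$ and $\tau_n$ such that, for all large $n$, every rule $\hat\psi$ based on $\cC_{n,\gamma}$ has
\[
 \max_{\tau\in\{\tau_*,\tau_n\}}\P_{f_\tau}\Big(\big|\log\{\hat\psi/\psi_s(f_\tau)\}\big|\ge cn^{-\beta}\Big)\ge\tfrac14 .
\]
If $m=4s$, then $\tau_n$ does not depend on $n$.
\end{enumerate}
In particular, $\psi_s$ can be estimated consistently at every smooth density, from either $D_{n,\gamma}$ or $\cC_{n,\gamma}$, if and only if $m>4s$.
\end{corollary}
\begin{proof}
Suppose that two laws are at total variation distance $d$, and that the events on which an estimator succeeds under them are disjoint. Then the two failure probabilities sum to at least $1-d$.

For (i), we may assume $\varepsilon<1/2$. Apply Theorem~\ref{thm:lower} with $2\Lambda^2$ in place of $\Lambda$, and use $f_0$ and $f_1$. The success events are disjoint. Since $\beta<0$, the distance is at most $2\varepsilon$ for large $n$.

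For (ii), apply Theorem~\ref{thm:lower} with $\varepsilon=1/4$ and $\Lambda=2$. The $C^\infty$ function $\tau\mapsto\log\psi_s(f_\tau)$ has derivative at least some $c_1>0$ on some interval $[\tau_*,\tau_*+c_2]\subseteq[0,1]$. Decrease $c_2>0$ so that $C'c_2\le1/4$, and put $\tau_n=\tau_*+c_2n^{-\beta}$. The two laws are then at distance at most $1/2$, while the values of $\log\psi_s$ differ by at least $c_1c_2n^{-\beta}$. Take $c=c_1c_2/2$.

The last assertion follows from (i), from (ii) with $\beta=0$, and from Theorem~\ref{thm:upper}.
\end{proof}

The bound in Theorem~\ref{thm:upper} is uniform over any smooth family, and $\eta$ can be arbitrarily small. Thus, when $m>4s$, the minimax exponent over the family in (ii) is exactly $\beta$.

\section{An optimal bandwidth rule for $m\ge9$}\label{sec:rule}

We now take $s=2$. Then $\beta=(m-8)/(2m)$ and $\kappa_2=b_m/\{8(m+2)(m+4)\}$. Algorithm~\ref{alg:bandwidth} uses the same barcode as the bandwidth step of lookout.

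\begin{algorithm}[ht]
\caption{Bandwidth from the trimmed barcode}\label{alg:bandwidth}
\begin{algorithmic}[1]
\Require Sample size $n$, dimension $m\ge9$, trimmed barcode $D_{n,\gamma}$, kernel $K$, and a number $\eta$ with $0<\eta<(m-8)/(4m)$.
\State Compute $r_n$ and $P$ from \eqref{eq:tuning}, and solve \eqref{eq:weights} with $s=2$.
\State Count the entries of $D_{n,\gamma}$ that are at most $jr_n$, for $j=0,\dots,P$.
\State Compute $\hat\psi_2$ from \eqref{eq:estimator}. If it is not positive, replace it by $1$.
\State Return $h_n=\big[mR(K)/\{n\mu_2(K)^2\hat\psi_2\}\big]^{2/(m+4)}$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The last line of Algorithm~\ref{alg:bandwidth} defines a bijection between positive estimators $\hat\psi$ of $\psi_2$ and bandwidth rules $h_n$. By \eqref{eq:opt}, it satisfies
\[
 \frac{h_n}{h_n^\circ(f)}=\left(\frac{\psi_2(f)}{\hat\psi}\right)^{2/(m+4)}.
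\]
A density satisfying A1 belongs to $\cF_2$ and has $\psi_2(f)>0$. So Theorem~\ref{thm:upper} proves (a). With $\eta\le\varepsilon/2$ and the Borel--Cantelli lemma, it also proves the upper bound in (d).

Corollary~\ref{cor:lower}(i), with $\Lambda^{(m+4)/2}$ in place of $\Lambda$, proves (c), and hence (b) for $m\le7$. When $m=8$, Corollary~\ref{cor:lower}(ii) gives two fixed smooth densities such that no rule is asymptotically optimal at both, which completes (b). When $m\ge9$, it gives the lower bound in (d).
\end{proof}

\section{Discussion and conclusions}\label{sec:discussion}

The trimmed barcode determines the asymptotically optimal bandwidth exactly when $m\ge9$. In those dimensions a vanishing fraction of the barcode is enough, since Algorithm~\ref{alg:bandwidth} eventually counts only the $O(n^{1-\eta})$ shortest bars. In lower dimensions, increasing $\gamma$ or adding higher-degree persistent homology at the same scale does not help. High dimension is useful here because neighbouring observations are far enough apart to respond to the curvature of the density.

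The results also clarify what first-order limits say about identifiability. All members of the family in Theorem~\ref{thm:lower} have the same surprisal distribution, because the widths sum to one. They are therefore equivalent in the sense of \citet{VFKS20}. Nevertheless, taking $s=1$, Theorem~\ref{thm:upper} distinguishes $f_0$ from $f_1$ by their barcodes in every dimension $m\ge5$.

There are two limitations. First, the negative results concern rules that discard a fixed fraction of the largest deaths, however small that fraction is. This includes every fixed-quantile rule, but not the largest-gap rule of the original lookout algorithm. We have not decided whether the complete barcode determines the optimal bandwidth when $m\le8$. Our proof needs the region where the densities differ to be dilute at all observed scales, and for $m\ge2$ the complete barcode follows that region through its percolation threshold.

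Second, the results are asymptotic, and we have not run numerical experiments. Algorithm~\ref{alg:bandwidth} shows what information the barcode contains, but any such rule must converge slowly near the threshold: the best exponent in dimension nine is $1/18$. When the aim is to minimize integrated squared error, a selector should also use the locations of the observations. Whether death diameters can give an optimal bandwidth for a loss that emphasizes the tails, as anomaly detection does, is a separate question.

\end{document}
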